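\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newcommand{\Rev}{\operatorname{Rev}}

\begin{document}

\title{\textbf{Offsetting Distortions in Large Auctions\\ with Private Priors and Costly Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller directs the costly learning of bidders who privately know both their priors and their learning costs. We solve this two-dimensional screening problem to leading order as the number of bidders grows, for binary values, finite menus of costly experiments with finitely many signals, and priors bounded away from one. Suppose that no signal proves the high value and that the prior distribution varies regularly, with positive index, at its upper end. If only costs are private, the seller then induces too little learning expenditure. If only priors are private, she induces too much. If both are private, the distortions cancel: the efficient pivot mechanism is revenue-optimal up to a vanishing fraction of bidder rents, and optimal auctions are asymptotically efficient. We obtain the exact revenue constants in all three cases, under simultaneous or sequential learning. The pivot mechanism is also asymptotically optimal when there are finitely many priors. In a companion model with additive news, where sales to uninformed bidders create no surplus, we find exactly optimal auctions for any number of bidders in two classes: homogeneous type densities whose worst types do not trade, and sequential pass/fail tests with independent log-concave types.
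\end{abstract}

\section{Introduction}

A firm that puts itself up for sale must decide which suitors will conduct due diligence. Some suitors are optimistic but expensive to inform, and others are doubtful but can investigate cheaply. The seller observes neither trait. How far should her choice among them depart from the efficient one?

The answer is known when one trait is private. With private costs, the seller inflates the cost of learning and admits too few bidders \citep{LY13}. With private initial estimates, she ranks bidders by virtual values \citep{GN17,LYF21}. \citet{Oz26} formulates the problem in which both are private. That paper proves existence for finite experiment menus, approximates the optimum by linear programs when there are finitely many priors, and gives a two-bidder example in which distortions raise revenue. It leaves open a description of optimal learning in terms of primitives, as well as the treatment of sequential and nonenforceable learning. The obstacle is that types are two-dimensional and bidders can lie both before and after they learn.

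Our main result describes the optimum in that model when there are many bidders. Values are binary, the menu of costly experiments is finite, and priors are bounded away from one. Revenue then converges to the highest attainable posterior value $t^*$ under many mechanisms, so we compare mechanisms by their \emph{shortfall} from $t^*$. Information rents are of the same order as this shortfall. Let $D_n$ be the shortfall of first-best welfare with $n$ bidders. Suppose that no signal proves the high value and that the prior density is positive and continuous at its upper end. We show that
\[
\frac{t^*-\text{optimal revenue}}{D_n}\ \longrightarrow\
\begin{cases}
\sqrt2&\text{if only costs are private},\\
\sqrt2&\text{if only priors are private},\\
3/2&\text{if both are private}.
\end{cases}
\]
Relative to the efficient level, optimal learning expenditure tends to $1/\sqrt2$, $\sqrt2$ and $1$, respectively. Each kind of private information thus causes a distortion that survives competition, while the two together cause none. The last limit is attained by the efficient pivot mechanism, which uses no knowledge of the type distribution and does not need the assigned experiments to be enforced. Theorems~\ref{thm:rev} and~\ref{thm:dist} give the constants for every positive index of regular variation. They also cover finitely many priors and signals that prove the high value, and they hold under both simultaneous and sequential learning.

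The explanation is a kink in the seller's objective. In the case just described, private costs force rents to be at least the learning expenditure $y$, to leading order. Private priors force them to be at least the allocation loss $x$. Feasible pairs lie above a hyperbola $xy=\text{constant}$. With one private trait, the seller minimizes $x+2y$ or $2x+y$ and moves along the hyperbola. With both, she cannot do better than $x+y+\max\{x,y\}$, which is smallest at the efficient point $x=y$.

We also obtain exact results for any number of bidders. They concern a companion model in which news is added to a private estimate and the seller's own value rules out gains from trade with uninformed bidders. If the type density is homogeneous and the worst types generate no gains from trade, the optimal auction applies the \emph{same} markup to both private traits, for any finite experiment menu (Theorem~\ref{thm:virtual}). If a pass/fail test is administered sequentially and the traits are independent and log-concave, a Dutch auction with a reserve price is optimal (Theorem~\ref{thm:dutch}). In that case the order of testing is exactly efficient.

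Several strands of work are related. \citet{MW11} show that revenue and surplus coincide in the limit when entry costs are private; our results concern the next term. \citet{Oz25} argues that revenue and welfare maximization agree in a different model, where each bidder registers her own experiment and its mean is verifiable. \citet{CM11} give conditions under which private reliability earns no rent in procurement with private costs, which resembles our finding for signals that prove the high value. \citet{KWW16} show that Dutch auctions coordinate inspection and, with reserves, approximate optimal revenue. Theorem~\ref{thm:dutch} gives a class in which they attain it. Corollary~\ref{cor:bk} measures the value of design in additional bidders, following \citet{BK96} and \citet{EFFTW17}. For extreme-value methods in competitive pricing, see \citet{Gab16}.

The pivot mechanism is that of \citet{BV02,BV10} and \citet{AS13}. Our bound on cost rents is the envelope formula of \citet{Oz26}, and our bound on prior rents adapts the coupling of \citet{ES07} to finite signals. Theorem~\ref{thm:virtual} combines integration along rays \citep{Arm96} with the virtual-pivot idea, which \citet{KLN13} develop for one-dimensional initial types. Theorem~\ref{thm:dutch} decomposes the type space into paths, as in \citet{HH21}.

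Section~\ref{sec:env} sets out the model. Section~\ref{sec:rents} bounds rents and describes the feasible losses. Section~\ref{sec:opt} states the optimality results, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Environment and mechanisms}\label{sec:env}

\subsection{Types and signal technologies}

One object, worthless to the seller, is offered to $n$ risk-neutral bidders. Bidder $i$ has value $V_i\in\{a,b\}$, where $0\le a<b$, and type $\theta_i=(s_i,r_i)$, where $s_i$ is the probability that $V_i=b$. Types are i.i.d.\ with law $F_s\times F_r$. The law $F_r$ has a continuous, strictly positive density $f_r$ on $[0,1]$. Let $\bar s$ be the largest point of the support of $F_s$.

An experiment $\pi$ specifies distributions $\pi(\cdot\mid a)$ and $\pi(\cdot\mid b)$ on a finite signal set. It costs bidder $i$ the amount $r_iC(\pi)$. The menu $\Pi$ is finite and contains a free uninformative experiment $\pi^0$. A bidder is \emph{tested} if she receives any other experiment. Given types and experiments, values and signals are independent across bidders. Write $m_s^\pi=(1-s)\pi(\cdot\mid a)+s\pi(\cdot\mid b)$ for the signal distribution, $t(s,\pi,y)$ for the posterior expected value, and $T_i=t(s_i,\pi_i,Y_i)$.

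A signal $y$ of an experiment $\pi$ is a \emph{success} if its likelihood ratio $\pi(y\mid b)/\pi(y\mid a)\in[0,\infty]$ is the largest in the whole menu. Let $\tau(s)$ be the posterior value after a success, and put $t^*=\tau(\bar s)$. The following assumption is in force everywhere except in Section~\ref{sec:exact} and its proofs.

\begin{ass}\label{ass}
We have $0<\bar s<1$, some experiment is informative, and every experiment other than $\pi^0$ has positive cost. In addition, one of the following holds.
\begin{itemize}
\item[(R)] The largest likelihood ratio is finite, and for some $\gamma\in(0,\infty)$ and all $\lambda>0$,
\[
\lim_{z\downarrow0}\frac{\Pr(s_i\ge\bar s-\lambda z)}{\Pr(s_i\ge\bar s-z)}=\lambda^\gamma .
\]
\item[(T)] The largest likelihood ratio is infinite, or $\bar s$ is an isolated point of the support. In this case we set $\gamma=0$.
\end{itemize}
\end{ass}

Put $d=1+\gamma$. When likelihood ratios are finite, a prior density that is positive and continuous at $\bar s$ gives case (R) with $\gamma=1$. Finite prior support gives case (T), in which bidders can tie at the top.

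By finiteness there is $\delta\in(0,t^*]$ such that every signal other than a success leaves a posterior of at most $t^*-\delta$. In case (T) we take $\delta$ so small that every posterior is either $t^*$ or at most $t^*-\delta$. Let $\underline C$ and $\bar C$ be the smallest and largest positive values of $C$.

\subsection{Timing and admissible mechanisms}

A \emph{plan} gives each bidder one experiment, collects the signals, and chooses an allocation $X\in\{0,1\}^n$ with $\sum_iX_i\le1$. Plans may be random. Under \emph{simultaneous} timing, experiments cannot depend on signals. Under \emph{sequential} timing, bidders are called one at a time, and the next bidder and her experiment may depend on earlier signals. One of the two timings is fixed throughout, and every benchmark refers to it. A \emph{policy} is a Borel map from type profiles to plans.

A mechanism applies a policy to reported types and signals and charges signed payments. A bidder observes only her own type, experiment and signal. She deviates by choosing a type report and a rule for reporting her signal. A mechanism is \emph{admissible} if:
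\begin{itemize}
\item payments are integrable, both ex ante under truthful play and under each deviation;
\item no type in the support gains from a deviation against truthful opponents;
\item each such type's truthful expected utility $U_i(\theta_i)$ is nonnegative.
\end{itemize}

We compare three information regimes $J\in\{sr,r,s\}$, named after the private traits. In regime $r$ the seller observes priors, so they cannot be misreported. In regime $s$ she observes costs. Signals are always private. Let $R_n^J$ be the supremum of revenue over admissible mechanisms. Under simultaneous timing, $R_n^{sr}$ is the optimal revenue studied by \citet{Oz26}.

\subsection{Losses and the pivot mechanism}

Define the allocation loss, the learning expenditure and the total loss by
\[
\Gamma=t^*-\sum_iX_iT_i,\qquad L=\sum_ir_iC(\pi_i),\qquad \ell=\Gamma+L .
\]
All three are nonnegative. The allocation depends on $V_i$ only through $Y_i$, so $E[X_iV_i]=E[X_iT_i]$. With total rent $\mathcal U=\sum_iE\,U_i(\theta_i)$, this gives
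\begin{equation}\label{eq:account}
t^*-\Rev=E\Gamma+EL+\mathcal U .
\end{equation}

For $B>0$, let $W^B(\theta)$ be the maximum over plans of $E[\sum_iX_iT_i-BL\mid\theta]$. There are finitely many deterministic plans, and selecting the first maximizer defines the \emph{$B$-efficient policy}. Put
\[
\Delta_i^B(\theta)=W^B(\theta)-W^B(\theta_{-i})\ge0,\qquad
\mathcal P_n^B=\sum_iE\Delta_i^B(\theta),\qquad
D_n=t^*-EW^1(\theta).
\]
Thus $D_n$ is the least value of $E\ell$ over all policies. With hats denoting reports, consider the payments
\begin{equation}\label{eq:groves}
P_i=W^B(\widehat\theta_{-i})-\sum_{j\ne i}\bigl(X_j\widehat T_j-B\widehat r_jC(\pi_j)\bigr).
\end{equation}
The \emph{pivot mechanism} combines the $1$-efficient policy with these payments for $B=1$. Its revenue is denoted by $R_n^{\mathrm{piv}}$.

\begin{lem}\label{lem:impl}
The pivot mechanism is admissible in regime $sr$ and leaves rent $\mathcal P^1_n$. It remains incentive compatible if a bidder can covertly replace her assigned experiment by another in $\Pi$. For every $B>0$, the $B$-efficient policy is implemented by an admissible mechanism with rent $\mathcal P_n^B$ in regime $s$, and by one with rent $\mathcal P_n^B/B$ in regime $r$.
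\end{lem}

\section{Rents and the learning frontier}\label{sec:rents}

\subsection{Two lower bounds on rents}

Each private trait ties rents to one part of the loss. We write $E[Z;A]$ for $E[Z\mathbf 1_A]$.

\begin{lem}\label{lem:floors}
For each $\eta\in(0,1)$ there is $\varepsilon>0$ such that, for every $n$ and every admissible mechanism:
\begin{enumerate}
\item[(i)] if costs are private, then $\mathcal U\ge(1-\eta)E[L;\ell\le\varepsilon]$;
\item[(ii)] if priors are private and (R) holds, then $\mathcal U\ge(1-\eta)\gamma^{-1}E[\Gamma;\ell\le\varepsilon]$.
\end{enumerate}
\end{lem}

Part (ii) comes from a double deviation. A bidder understates her prior and then shades her signal, so that her reports are distributed exactly as those of the type she imitates. Her expected payment is then the same as that type's, whatever the payment rule.

\subsection{Trading priors against costs}

The seller can lower $\Gamma$ by testing more optimistic bidders, but the cheapest members of a smaller group are more expensive. The next lemma gives the rate of exchange.

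\begin{lem}\label{lem:rescale}
In case (R), fix $\lambda>0$ and let $\alpha=\lambda^{-1/\gamma}$. In case (T), let $\lambda=1$ and $\alpha=0$. Fix $\eta,\varepsilon>0$. For every $n$-bidder policy there is another, with the same timing and with losses $\Gamma'$ and $L'$, such that
\begin{align*}
E\Gamma'&\le\alpha E[\Gamma;\ell\le\varepsilon]+\eta E\ell+o(D_n),\\
EL'&\le\lambda E[L;\ell\le\varepsilon]+\eta E\ell+o(D_n).
\end{align*}
The $o(D_n)$ terms do not depend on the policy.
\end{lem}

The truncation matters because Lemma~\ref{lem:floors} attaches rents only to small losses. Lemma~\ref{lem:rescale} shows that the seller cannot escape those rents by exchanging frequent small losses for rare large ones. It also determines the losses of efficient policies, although we never compute the policies themselves. Define
\begin{equation}\label{eq:xy}
x(B)=\frac\gamma d\,B^{1/d},\qquad y(B)=\frac1d\,B^{-\gamma/d}.
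\end{equation}

\begin{lem}\label{lem:eff}
Fix $B>0$. Under the $B$-efficient policy, as $n\to\infty$,
\[
E\Gamma/D_n\to x(B),\qquad EL/D_n\to y(B),\qquad \mathcal P_n^B/D_n\to B\,y(B).
\]
\end{lem}

In case (R) we have $x(1)/\gamma=y(1)$. The pivot mechanism therefore meets both bounds of Lemma~\ref{lem:floors} at once.

\section{Optimal auctions}\label{sec:opt}

\subsection{Many bidders}

Set
\[
\kappa_{sr}=1+\frac1d,\qquad \kappa_r=2^{1/d},\qquad \kappa_s=\Bigl(\frac d\gamma\Bigr)^{\gamma/d},
\]
with $\kappa_s=1$ when $\gamma=0$.

\begin{thm}\label{thm:rev}
Under Assumption~\ref{ass} and either timing,
\[
\frac{t^*-R_n^J}{D_n}\to\kappa_J\quad\text{for each }J\in\{sr,r,s\},
\qquad
\frac{t^*-R_n^{\mathrm{piv}}}{D_n}\to\kappa_{sr}.
\]
In particular, $R_n^{sr}-R_n^{\mathrm{piv}}=o(\mathcal P_n^1)$. Moreover, $D_n=n^{-1/d+o(1)}$ and $D_{\lceil cn\rceil}/D_n\to c^{-1/d}$ for every $c>0$.
\end{thm}

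Given $\gamma$, the constants do not depend on the experiments, their costs, the cost distribution or the timing. The next result describes what optimal mechanisms do. Call a sequence of admissible mechanisms $M_n$ \emph{asymptotically optimal} in regime $J$ if $R_n^J-\Rev(M_n)=o(D_n)$.

\begin{thm}\label{thm:dist}
Under Assumption~\ref{ass} and either timing, let $(M_n)$ be asymptotically optimal in regime $J$. In case (R),
\[
\Bigl(\frac{E\Gamma}{D_n},\frac{EL}{D_n}\Bigr)\to\bigl(x(B_J),y(B_J)\bigr),
\qquad\text{where}\quad B_{sr}=1,\quad B_r=2,\quad B_s=\frac\gamma d .
\]
Hence $E\ell/D_n\to1$ in regime $sr$, while the limit exceeds $1$ in regimes $r$ and $s$. In case (T), the pair tends to $(0,1)$ in all three regimes.
\end{thm}

Near $r=0$, the virtual cost $r+F_r(r)/f_r(r)$ is about $2r$. In case (R) this is the right price for learning when priors are public. When they are private, any saving on cost rents is lost through the rents needed to elicit priors, and the right price returns to $r$.

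\begin{cor}\label{cor:bk}
Under Assumption~\ref{ass}, let $c_J=(\kappa_{sr}/\kappa_J)^d$. For all large $n$, $R^{\mathrm{piv}}_{\lceil cn\rceil}>R_n^J$ if $c>c_J$, and $R^{\mathrm{piv}}_{\lceil cn\rceil}<R_n^J$ if $0<c<c_J$. In particular, when both traits are private, $o(n)$ additional bidders are worth more than optimal design.
\end{cor}

\subsection{Exact solutions with additive news}\label{sec:exact}

We now change the model of values, and $n$ is arbitrary. Bidder $i$ privately knows an estimate $s_i\in[0,1]$ and a cost scale $r_i\in[0,1]$, and these pairs are i.i.d.\ across bidders. Experiment $\pi$ gives her the posterior value $T_i=s_i+\xi_i$. The news $\xi_i$ is a private draw of a bounded random variable $\xi_\pi$, independent of types and of other bidders' draws. It need not have finite support. The menu is finite, and $\pi^0$ is free and has zero news. The seller values the object at $v_0$, and her payoff is revenue less $v_0$ times the probability of sale. Plans and admissibility are as before, with news in the role of signals.

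Write $z_i=(1-s_i,r_i)$ for the displacement from the best type. For $z=(z^1,z^2)\in\mathbb R_+^2$, put
\[
\omega_i(z)=X_i(1-z^1+\xi_i-v_0)-z^2C(\pi_i),\qquad
W(z_1,\dots,z_n)=\max_{\text{plans}}E\sum_i\omega_i(z_i).
\]
Each decision has finitely many alternatives, so backward induction yields a Borel maximizer.

\begin{thm}\label{thm:virtual}
Consider additive news under either timing. Suppose that:
\begin{enumerate}
\item[(a)] $z_i$ has a density $f$ on $[0,1]^2$ with $f(\lambda z)=\lambda^{d-2}f(z)$ for some $d>0$ and all $\lambda\in(0,1]$;
\item[(b)] $E(s+\xi_\pi-v_0)_+\le rC(\pi)$ for every $\pi$ whenever $s=0$ or $r=1$.
\end{enumerate}
Let $\kappa=1+1/d$. For every $n$, the seller's optimal payoff is $EW(\kappa z_1,\dots,\kappa z_n)$. It is attained by following the plan that is efficient for the virtual types $\bigl(1-\kappa(1-s_i),\,\kappa r_i\bigr)$, with the payments \eqref{eq:vpay}.
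\end{thm}

Condition (a) allows the traits to be correlated. Independent uniform traits give $\kappa=3/2$. Condition (b) says that the lowest estimate and the highest cost each preclude gains from trade. For example, it holds if $v_0=1$, $\xi_\pi\le1$ and $C(\pi)\ge E(\xi_\pi)_+$ for all $\pi$.

Dividing virtual surplus by $\kappa$ shows that the seller trades estimates against costs at the efficient rate. She departs from efficiency only by adjusting her reserve and giving news the weight $1/\kappa$. With a single pass/fail test, all winners have the same news and only the reserve remains. Under sequential timing, that conclusion does not need homogeneity.

\begin{thm}\label{thm:dutch}
Consider additive news under sequential timing, with $v_0\ge1$ and a single test of cost $C>0$. The test is passed with probability $p\in(0,1)$, giving news $\xi^+>0$, and otherwise gives negative news. Suppose that $s_i$ and $r_i$ are independent and have log-concave densities. Let $H$ and $h$ be the distribution function and density of the index $w_i=s_i+\xi^+-r_iC/p$, and put
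\[
\varphi(w)=w-\frac{1-H(w)}{h(w)},\qquad w_0=\inf\{w:h(w)>0,\ \varphi(w)>v_0\}.
\]
For every $n$, an optimal mechanism tests the bidders with $w_i>w_0$ in decreasing order of $w_i$ and sells to the first who passes. Only the winner pays, at the price \eqref{eq:bid}.
\end{thm}

This is the outcome of a Dutch auction with reserve $w_0$, in which each bidder takes the test when the clock reaches her bid. The plan is the efficient one for a seller whose value is $w_0$.

\section{Economic implications: a uniform-prior illustration}\label{sec:ex}

Return to binary values and take the technology from the example in \citet{Oz26}. Values are $0$ or $1$, cost scales are uniform, and one test reports the value correctly with probability $6/7$. Let priors be uniform on $[1/5,2/5]$. Then $t^*=4/5$ and (R) holds with $\gamma=1$. Section~\ref{sec:opt} gives the following limits for optimal mechanisms.
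\[
\begin{array}{l|ccc}
\text{Private traits}&\text{costs}&\text{priors}&\text{both}\\\hline
\text{Revenue shortfall}/D_n&\sqrt2&\sqrt2&3/2\\
\text{Learning expenditure}/\text{efficient level}&1/\sqrt2&\sqrt2&1\\
\text{Allocation loss}/\text{efficient level}&\sqrt2&1/\sqrt2&1\\
\text{Welfare shortfall}/D_n&3\sqrt2/4&3\sqrt2/4&1\\
\text{Extra bidders needed by the pivot mechanism}/n&1/8&1/8&0
\end{array}
\]
For large $n$, letting the seller observe exactly one trait raises her revenue and lowers welfare. Models with a single private trait also prescribe opposite corrections: a tax on learning if costs are private, and a subsidy if priors are. In this example neither correction is asymptotically optimal when both are private.

The original example has just two priors, $1/5$ and $2/5$, and falls under (T). There $\kappa_{sr}=\kappa_r=2$. As the market grows, the gain from optimal design and the cost of eliciting priors both become negligible relative to rents.

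\section{Conclusion}\label{sec:con}

Under Assumption~\ref{ass}, a seller who faces many bidders with private priors and private learning costs can recover only a vanishing fraction of the rents left by the efficient mechanism. In case (R) this depends on both traits being private, since either one alone produces a lasting distortion. The additive model shows the same balance in two classes of finite markets.

Our results for binary values are asymptotic. We have not found a closed form in that model for a fixed number of bidders, nor the order of $R_n^{sr}-R_n^{\mathrm{piv}}$. The proofs also use the gap between the best signal and all others, so they do not cover infinite experiment menus.

\appendix
\section{Proofs}

Throughout, $K$ denotes finite constants that do not depend on $n$ or on the policy.

\subsection{Implementation}

\begin{proof}[Proof of Lemma~\ref{lem:impl}]
Fix the opponents' types, and let them report truthfully. In regime $s$, add $(B-1)r_iC(\pi_i)$ to \eqref{eq:groves}. Under any deviation, bidder $i$'s expected payoff is
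\[
E\Bigl[\sum_jX_jT_j-BL\Bigr]-W^B(\theta_{-i}),
\]
evaluated at true posteriors and costs. The deviation induces a feasible plan, so this is at most $\Delta_i^B(\theta)$. Truthful play attains that bound, which is nonnegative.

When $B=1$ nothing is added, so the argument also covers false cost reports. It covers covert replacement of the experiment as well, since that too induces a feasible plan.

In regime $r$, let $\widehat r$ be the cost report, and let $q$ be the expectation of $C(\pi_i)$ under the selected plan. The bidder's signal report does not affect $q$. By the bound above, her payoff under \eqref{eq:groves} before her own learning cost is at most $\Delta_i^B(\widehat r)+B\widehat rq$, with equality if she reports her signal truthfully. Charge her the fraction $1-1/B$ of this amount as a further fee. Her net payoff is then at most
\[
\Delta_i^B(\widehat r)/B+(\widehat r-r_i)q\le\Delta_i^B(r_i)/B .
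\]
The inequality holds because the plan selected at $\widehat r$ is feasible at $r_i$. Truthful play gives equality.
\end{proof}

\subsection{Lower bounds on rents}

Write $r(v)=F_r^{-1}(v)$, so that $r(v)\sim v/f_r(0)$ as $v\downarrow0$. In case (R), call $t^*-\tau(s)$ the \emph{gap} of the prior $s$, and define, for $u\in(0,1)$,
\[
s(u)=\bar s-\inf\{z:\Pr(s_i\ge\bar s-z)\ge u\},\qquad g(u)=t^*-\tau(s(u)).
\]
The point $s(u)$ lies in the support, and it has law $F_s$ when $u$ is uniform. The function $g$ is positive and nondecreasing, with $g(0+)=0$. Since the largest likelihood ratio is finite, $\tau'$ is continuous and positive on $[0,1]$. The distribution function of the gap therefore varies regularly at zero with index $\gamma$. The generalized inverse of such a function varies regularly with index $1/\gamma$ \citep[Theorem~1.5.12]{BGT87}. Thus
\begin{equation}\label{eq:rv}
\lim_{u\downarrow0}g(u/\lambda)/g(u)=\lambda^{-1/\gamma}\qquad\text{for every }\lambda>0 .
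\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:floors}]
(i) Let $q_i(s,r)$ be the interim expectation of $C(\pi_i)$. Cost misreports give $U_i(s,r)\ge U_i(s,r')+(r'-r)q_i(s,r')$ for all $r,r'$. Hence $U_i(s,r)=U_i(s,1)+\int_r^1q_i(s,z)\,dz$. By participation and Fubini's theorem,
\[
\mathcal U\ge\mathcal I:=E\sum_i\frac{F_r(r_i)}{f_r(r_i)}C(\pi_i).
\]
The ratio $F_r(r)/(rf_r(r))$ is bounded and tends to $1$ as $r\downarrow0$. On $\{\ell\le\varepsilon\}$ every tested bidder has $r_i\le\varepsilon/\underline C$. So for small $\varepsilon$, every policy satisfies
\begin{equation}\label{eq:I}
(1-\eta)E[L;\ell\le\varepsilon]\le\mathcal I\le(1+\eta)EL+K\,E[L;\ell>\varepsilon].
\end{equation}

(ii) Let $A_i(s,r)$ be the probability that a truthful bidder of type $(s,r)$ has a success and wins. We claim that, for $s'\ge s$,
\begin{equation}\label{eq:mimic}
U_i(s',r)\ge U_i(s,r)+A_i(s,r)\bigl(\tau(s')-\tau(s)\bigr).
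\end{equation}
When signals are ordered by likelihood ratio, $m_{s'}^\pi$ stochastically dominates $m_s^\pi$. Type $(s',r)$ can therefore report $(s,r)$ and, after seeing $\pi_i$ and $Y_i$, send a random label $\widehat Y_i\sim m_s^{\pi_i}$ whose likelihood ratio is at most that of $Y_i$. This is a mixture of finitely many pure deviations.

A bidder's experiment is chosen before her signal is drawn. Under either timing, therefore, reports, experiments, allocations and payments have the same joint law as under truthful play by $(s,r)$. The deviator's posterior is at least $t(s,\pi_i,\widehat Y_i)$, and it equals $\tau(s')$ when $\widehat Y_i$ is a success. This proves \eqref{eq:mimic}.

Let $\bar U_i(u)$ and $\bar A_i(u)$ be the averages of $U_i(s(u),r)$ and $A_i(s(u),r)$ over $r$. For $\lambda>1$, participation gives $\int_0^1\bar U_i(u/\lambda)\,du\le\lambda\int_0^1\bar U_i(u)\,du$. Applying \eqref{eq:mimic} to $s(u)$ and $s(u/\lambda)$ and integrating, we obtain
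\[
(\lambda-1)E\,U_i\ge\int_0^1\bar A_i(u)\bigl(g(u)-g(u/\lambda)\bigr)\,du .
\]
Choose $\lambda$ so close to $1$ that $(1-\lambda^{-1/\gamma})/(\lambda-1)>(1-\eta)/\gamma$. By \eqref{eq:rv}, there is $\varepsilon\in(0,\delta)$ such that $g(u)-g(u/\lambda)\ge(\lambda-1)(1-\eta)g(u)/\gamma$ whenever $g(u)\le\varepsilon$. The integrand is nonnegative elsewhere.

Finally, $\Gamma\le\varepsilon$ exactly when the winner has a success and a gap of at most $\varepsilon$, and then $\Gamma$ is her gap. Summing over bidders gives $\mathcal U\ge(1-\eta)\gamma^{-1}E[\Gamma;\Gamma\le\varepsilon]$, which implies (ii).
\end{proof}

\subsection{Rescaling a policy}

Fix an experiment $\pi^*$ that can produce a success. Let $p_0>0$ be the least success probability over priors in $[\bar s/2,\bar s]$ and experiments that can produce one.

Given a set $\mathcal A\subseteq[\bar s/2,\bar s]$ of positive $F_s$-probability, the \emph{backup team} from $\mathcal A$ consists of all bidders with $s_i\in\mathcal A$ and $r_i\le K_{\mathcal A}(\log n)/n$, each tested with $\pi^*$. Each bidder independently joins the team and succeeds with probability at least a constant times $K_{\mathcal A}(\log n)/n$. The size of the team is binomial with mean $O(\log n)$. So for a large enough constant $K_{\mathcal A}$ and all large $n$, its expenditure $Z$ satisfies
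\begin{equation}\label{eq:backup}
\Pr(\text{no member succeeds})\le\frac1n,\qquad (EZ^2)^{1/2}=O\Bigl(\frac{\log^2n}n\Bigr).
\end{equation}
It suffices to prove Lemma~\ref{lem:rescale} for large $n$. Every new policy below gives the object to a bidder with the highest posterior.

\begin{proof}[Proof of Lemma~\ref{lem:rescale} in case (R)]
By randomizing within atoms, attach to each bidder independent uniform quantiles $u_i,v_i$ with $s_i=s(u_i)$ and $r_i=r(v_i)$.

\emph{Step 1: backups are cheap.} With probability at least $1/2$, no bidder has both $u_i\le n^{-\gamma/d}/2$ and $v_i\le n^{-1/d}$. On that event, every plan has
\[
\ell\ge\min\{\delta,\ g(n^{-\gamma/d}/2),\ \underline C\,r(n^{-1/d})\}=n^{-1/d+o(1)}.
\]
Since $d>1$, it follows that $(\log^2n)/n=o(D_n)$.

\emph{Step 2: surrogate types.} Let $Q=(0,\min\{1,1/\lambda\})\times(0,\min\{1,\lambda\})$. Put $(\tilde u_i,\tilde v_i)=(\lambda u_i,v_i/\lambda)$ on $Q$, and $(\tilde u_i,\tilde v_i)=(v_i,u_i)$ off $Q$. The first map sends $Q$ onto its transpose with unit Jacobian, so $(\tilde u_i,\tilde v_i)$ is again uniform. The surrogate types $(\tilde s_i,\tilde r_i)=(s(\tilde u_i),r(\tilde v_i))$ thus have the original law. Write $g_i$ and $\tilde g_i$ for the true and surrogate gaps.

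Fix $\nu\in(0,1)$. By regular variation we can choose $\varepsilon_0\in(0,\min\{\varepsilon,\delta,\nu\})$ with three properties:
\begin{itemize}
\item if $\tilde g_i\le\varepsilon_0$ and $\tilde r_i\le\varepsilon_0/\underline C$, then $g_i\le(\alpha+\nu)\tilde g_i$ and $r_i\le(\lambda+\nu)\tilde r_i$;
\item every prior with gap at most $2(\alpha+1)\varepsilon_0$ is at least $\bar s/2$;
\item for $0<e\le\varepsilon_0$, the set $\mathcal A_e$ of priors with gap in $((\alpha+1)e,\,2(\alpha+1)e]$ has positive probability.
\end{itemize}
Let $e_k=2^{-k}\varepsilon_0$ for $1\le k\le\lceil2/\nu\rceil$. Since $\sum_ke_k\mathbf 1\{\ell>e_k\}\le2\ell$, one of these numbers, call it $e$, satisfies
\begin{equation}\label{eq:pigeon}
e\Pr(\ell>e)\le\nu E\ell .
\end{equation}
Call bidder $i$ \emph{active} if $\tilde g_i\le e$ and $\tilde r_i\le e/\underline C$. No active bidder has her true prior in $\mathcal A_e$.

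\emph{Step 3: the new policy.} Run the original policy on the surrogate types, feeding it surrogate signals $\tilde Y_i$. When it assigns $\pi\ne\pi^0$ to bidder $i$, conduct that experiment if $i$ is active and the surrogate expenditure is at most $e$. Under simultaneous timing, this expenditure is the total. Under sequential timing, it is the running total including the present assignment.

If the experiment is conducted, generate $\tilde Y_i\sim m_{\tilde s_i}^\pi$ from the true signal $Y_i$ by a maximal coupling. In all other cases, draw $\tilde Y_i\sim m_{\tilde s_i}^\pi$ independently, at no cost. In addition, test the backup team from $\mathcal A_e$, whose members are all inactive. This policy respects the timing. The surrogate run has the law of the original policy, and we use $\Gamma,L,\ell$ for its losses.

\emph{Step 4: estimates.} The true expenditure is at most $(\lambda+\nu)\min\{L,e\}+Z$. By \eqref{eq:pigeon},
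\[
EL'\le\lambda E[L;\ell\le\varepsilon]+(\lambda+2)\nu E\ell+EZ .
\]

On $\{\ell\le e\}$, the surrogate winner $i$ has a surrogate success and $\tilde g_i=\Gamma$. She is active, and her experiment was conducted. Both $s_i$ and $\tilde s_i$ are within $K\Gamma$ of $\bar s$. Conditional on the types and the whole surrogate run, $Y_i\ne\tilde Y_i$ with probability
\[
\bigl(1-m_{s_i}^{\pi_i}(\tilde Y_i)/m_{\tilde s_i}^{\pi_i}(\tilde Y_i)\bigr)_+\le K\Gamma ,
\]
where $K$ depends only on $\lambda$ and the primitives. If the two signals agree, then $\Gamma'\le g_i\le(\alpha+\nu)\Gamma$. Whenever a backup succeeds, $\Gamma'\le2(\alpha+1)e$. Using $e\le\nu$ and \eqref{eq:pigeon},
\begin{align*}
E\Gamma'&\le(\alpha+\nu)E[\Gamma;\ell\le e]+2(\alpha+1)e\bigl(K\,E\Gamma+\Pr(\ell>e)\bigr)+b/n\\
&\le\alpha E[\Gamma;\ell\le\varepsilon]+\bigl(1+2(\alpha+1)(K+1)\bigr)\nu E\ell+b/n .
\end{align*}
Take $\nu$ small enough that both coefficients of $E\ell$ are at most $\eta$. The number $e$ ranges over a fixed finite set, so \eqref{eq:backup} holds uniformly over policies. By Step 1, $EZ$ and $b/n$ are $o(D_n)$.
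\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rescale} in case (T)]
Here $\Gamma=0$ or $\Gamma\ge\delta$. The set $\mathcal A=\{s\in[\bar s/2,\bar s]:\tau(s)=t^*\}$ has positive probability. Let $\bar f=\max f_r$.

\emph{Sequential timing.} With probability at least $1/2$, all cost scales exceed $1/(2\bar fn)$. Then $\ell\ge\min\{\delta,\underline C/(2\bar fn)\}$, so $D_n$ is at least a constant times $1/n$.

Put $e=\min\{\delta,\eta\varepsilon\}/2$. Call a bidder a \emph{spare} if $s_i\in\mathcal A$ and $r_i\le\eta p_0e/(2\bar C)$. Follow the original policy, but simulate every experiment that cannot produce a success instead of conducting it. Stop when that policy ends, or when its next assignment would take its expenditure above $e$. If nobody has posterior $t^*$ by then, test the untested spares with $\pi^*$, one at a time, until one succeeds.

The first phase costs at most $E\min\{L,e\}\le E[L;\ell\le\varepsilon]+\eta E\ell/2$. The second phase is entered only if the original run, completed by simulation, has $\ell>e$. This has probability at most $E\ell/e$. Once entered, the phase uses at most $1/p_0$ tests on average, so its expected cost is at most $\eta E\ell/2$.

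Finally, $\Gamma'>0$ only if every spare has failed a test with success probability at least $p_0$. This has probability at most $(1-p_0\Pr(i\text{ is a spare}))^n=o(D_n)$.

\emph{Simultaneous timing.} We first bound $D_n$ from below. Since $\bar s<1$ and the largest likelihood ratio exceeds $1$, all success probabilities are at most some $p_1<1$. Let $c>0$. By Markov's inequality, with probability at least $1/2$ at most $2\bar fc\log n$ bidders have $r_i\le c(\log n)/n$. On that event, an assignment with $L\le\underline Cc^2(\log^2n)/n$ tests at most $(2\bar f+1)c\log n$ bidders. If $c$ is small, they all fail with probability at least $n^{-1/2}$. Hence $D_n$ is at least a constant times $(\log^2n)/n$.

Put
\[
\zeta=\frac{(\log n)^{3/2}}n,\qquad \chi=\frac{(\log n)^{9/4}}n,\qquad k=\lceil(\log n)^{1/4}\rceil .
\]
Now call a bidder a spare if $s_i\in\mathcal A$ and $\zeta<r_i\le2\zeta$. By Chernoff's bound, except with probability at most $1/n$, the number of spares is at least a constant times $(\log n)^{3/2}$.

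Draw the original assignment. If $L\le\chi$, it tests at most $\chi/(\zeta\underline C)=O((\log n)^{3/4})$ spares. Keep it, and give $\pi^*$ to $k$ untested spares if that many exist. If $L>\chi$, discard it and use only the backup team from $\mathcal A$. The original assignment produces no posterior $t^*$ with probability at most $E\Gamma/\delta$. Therefore, for large $n$,
\[
E\Gamma'\le b(1-p_0)^kE\Gamma/\delta+2b/n\le\eta E\ell+o(D_n).
\]

For the expenditure, use $E[L;L\le\chi]\le E[L;\ell\le\varepsilon]+\chi E\ell/\varepsilon$ and $Z\mathbf 1\{L>\chi\}\le\eta L/2+2Z^2/(\eta\chi)$. These give
\[
EL'\le E[L;\ell\le\varepsilon]+\Bigl(\frac\chi\varepsilon+\frac\eta2\Bigr)E\ell+2k\zeta\bar C+\frac{2EZ^2}{\eta\chi}.
\]
The last two terms are $O((\log n)^{7/4}/n)=o(D_n)$, and $\chi\to0$.
\end{proof}

\subsection{Efficient policies and optimal revenue}

Consider policies indexed by a sequence of values of $n$ tending to infinity, with $E\ell=O(D_n)$. Pass to a subsequence along which $E\Gamma/D_n\to x$ and $EL/D_n\to y$, and along which $E[\Gamma;\ell\le\varepsilon]/D_n$ and $E[L;\ell\le\varepsilon]/D_n$ converge for every rational $\varepsilon>0$. Let $x_0\le x$ and $y_0\le y$ be the infima of these last two limits over $\varepsilon$.

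The policy supplied by Lemma~\ref{lem:rescale} has expected loss at least $D_n$. Letting $n\to\infty$, and then $\eta$ and $\varepsilon$ tend to zero, gives $\alpha x_0+\lambda y_0\ge1$. In case (T) this says $y_0\ge1$. In case (R), minimizing over $\lambda$ gives $d\,(x_0/\gamma)^{\gamma/d}y_0^{1/d}\ge1$. By the weighted arithmetic--geometric mean inequality in case (R), and directly in case (T), for every $B>0$,
\begin{equation}\label{eq:frontier}
x_0+By_0\ge B^{1/d},\quad\text{with equality only if }(x_0,y_0)=(x(B),y(B)).
\end{equation}
Every subsequence has a further subsequence of this kind. It is therefore enough to identify limits along such subsequences.

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
For $B=1$ we have $x+y=1$, so \eqref{eq:frontier} gives $(x,y)=(\gamma/d,1/d)$. For general $B$, apply Lemma~\ref{lem:rescale} to the $1$-efficient policy, with $\lambda=B^{-\gamma/d}$ and $\eta$ arbitrarily small. This shows that the least value of $E\Gamma+B\,EL$ is at most $(B^{1/d}+o(1))D_n$. The $B$-efficient policy thus has $x+By\le B^{1/d}$. By \eqref{eq:frontier}, $x=x_0=x(B)$ and $y=y_0=y(B)$. This proves the first two limits, and it also shows that
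\begin{equation}\label{eq:tight}
E[\ell;\ell>\varepsilon]=o(D_n)\qquad\text{for every }\varepsilon>0 .
\end{equation}

The function $\Delta_i^B$ is convex and nonincreasing in $r_i$, with subgradient $-B\,E[C(\pi_i)\mid\theta]$. Integrating as in the proof of Lemma~\ref{lem:floors}(i),
\[
\mathcal P_n^B=\sum_iE\Delta_i^B\bigl((s_i,1),\theta_{-i}\bigr)+B\,\mathcal I .
\]
By \eqref{eq:I} and \eqref{eq:tight}, $\mathcal I/D_n\to y(B)$. It remains to show that the sum is $o(D_n)$.

Without bidder $i$, a planner can simulate her signal and keep the object whenever she would have won. Hence $\Delta_i^B(\theta)\le b\Pr(X_i=1\mid\theta)$. A winner with $r_i\ge1/2$ is either untested, so that $\Gamma\ge\delta$, or tested, so that $L\ge\underline C/2$. By monotonicity in $r_i$,
\[
\bigl(1-F_r(\tfrac12)\bigr)\sum_iE\Delta_i^B\bigl((s_i,1),\theta_{-i}\bigr)
\le\sum_iE\bigl[\Delta_i^B(\theta);r_i\ge\tfrac12\bigr]
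\le b\Pr\bigl(\ell\ge\min\{\delta,\underline C/2\}\bigr).
\]
The right side is $o(D_n)$ by \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rev} and~\ref{thm:dist} and Corollary~\ref{cor:bk}]
\emph{Step 1: attainment.} By \eqref{eq:account} and Lemmas~\ref{lem:impl} and~\ref{lem:eff}, the following limits of $(t^*-\Rev)/D_n$ are attained.
\begin{itemize}
\item The pivot mechanism gives $x(1)+2y(1)=\kappa_{sr}$.
\item In regime $r$, the $2$-efficient policy gives $x(2)+2y(2)=\kappa_r$.
\item In regime $s$, the $B$-efficient policy gives $x(B)+(1+B)y(B)$. In case (R) this equals $\kappa_s$ at $B=\gamma/d$. In case (T) it equals $1+B$, which tends to $\kappa_s$ as $B\downarrow0$.
\end{itemize}

\emph{Step 2: no mechanism does better.} Take admissible mechanisms along which $(t^*-\Rev)/D_n$ tends to a finite limit $\sigma$. Then $E\ell=O(D_n)$ by \eqref{eq:account}, and we may define $x,y,x_0,y_0$ as above. By Lemma~\ref{lem:floors}, the limit of $\mathcal U/D_n$ is at least $y_0$ if costs are private. In case (R) it is at least $x_0/\gamma$ if priors are private. If both bounds apply, averaging them with weights $1/d$ and $\gamma/d$ gives the bound $(x_0+y_0)/d$.

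Put $\sigma_0=\sigma-(x-x_0)-(y-y_0)\le\sigma$. In case (R), \eqref{eq:account} and \eqref{eq:frontier} give
\[
\begin{array}{ll}
\sigma_0\ge(1+1/d)(x_0+y_0)\ge\kappa_{sr}&\text{in regime }sr,\\[2pt]
\sigma_0\ge x_0+2y_0\ge\kappa_r&\text{in regime }r,\\[2pt]
\sigma_0\ge(d/\gamma)\bigl(x_0+(\gamma/d)y_0\bigr)\ge\kappa_s&\text{in regime }s.
\end{array}
\]
In case (T), the middle line applies to both $sr$ and $r$, and $\kappa_{sr}=\kappa_r=2$. In regime $s$ we then have $\sigma_0\ge x_0+y_0\ge1$. Together with Step 1, this proves the revenue limits. Since $\mathcal P_n^1/D_n\to1/d$, it also proves $R_n^{sr}-R_n^{\mathrm{piv}}=o(\mathcal P_n^1)$.

\emph{Step 3: distortions.} An asymptotically optimal sequence has $\sigma=\kappa_J$, so all the inequalities for that regime are equalities. Thus $x=x_0$ and $y=y_0$, and the equality case of \eqref{eq:frontier} gives the limits in Theorem~\ref{thm:dist}. In case (R), $x(B)+y(B)>1$ for $B\ne1$, by the arithmetic--geometric mean inequality.

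\emph{Step 4: dependence on $n$.} By definition, $\mathcal P_n^1=n(D_{n-1}-D_n)$. Lemma~\ref{lem:eff} therefore gives
\[
\log(D_{n-1}/D_n)=\frac{1+o(1)}{dn}.
\]
Summing yields both assertions about $D_n$. Consequently $(t^*-R^{\mathrm{piv}}_{\lceil cn\rceil})/D_n\to\kappa_{sr}c^{-1/d}$. Comparison with $\kappa_J$ proves the corollary.
\end{proof}

\subsection{Additive news}

\begin{proof}[Proof of Theorem~\ref{thm:virtual}]
\emph{Step 1: an upper bound.} Fix an admissible mechanism. Let $Q_i(z)\in\mathbb R^2_+$ consist of the interim winning probability and the interim expectation of $C(\pi_i)$ for type $z$, and let $S_i(z)=z\cdot Q_i(z)$. Type $z'$ can report $z$ and then report her news truthfully, so
\begin{equation}\label{eq:subgrad}
U_i(z')\ge U_i(z)+(z-z')\cdot Q_i(z).
\end{equation}
For $\lambda\in(0,1)$, a change of variables, condition (a) and participation give
\[
E\,U_i(\lambda z_i)=\lambda^{-d}\int_{[0,\lambda]^2}U_if\le\lambda^{-d}E\,U_i .
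\]
Taking $z'=\lambda z$ in \eqref{eq:subgrad} yields $(\lambda^{-d}-1)E\,U_i\ge(1-\lambda)ES_i$. Letting $\lambda\uparrow1$, we get $E\,U_i\ge ES_i/d$. The seller's payoff is therefore
\begin{equation}\label{eq:vbound}
E\sum_i\omega_i(z_i)-\mathcal U\le E\sum_i\omega_i(\kappa z_i)\le EW(\kappa z_1,\dots,\kappa z_n).
\end{equation}

\emph{Step 2: implementation.} Follow a plan that attains $W(\kappa\widehat z_1,\dots,\kappa\widehat z_n)$. Put
\[
\Delta_i(z)=W(z,\kappa\widehat z_{-i})-W(\kappa\widehat z_{-i}).
\]
This function is nonnegative, and it is convex because $W$ is a maximum of affine functions. Let $\widehat\omega_j$ denote $\omega_j$ evaluated at reported news, and charge
\begin{equation}\label{eq:vpay}
\begin{split}
P_i={}&v_0X_i+(\kappa-1)\bigl(\widehat z_i^{\,1}X_i+\widehat z_i^{\,2}C(\pi_i)\bigr)-\sum_{j\ne i}\widehat\omega_j(\kappa\widehat z_j)\\
&+W(\kappa\widehat z_{-i})+(1-1/\kappa)\Delta_i(\kappa\widehat z_i).
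\end{split}
\end{equation}
Suppose that opponents are truthful and that type $z$ reports $\widehat z$. However she reports her news, her payoff is
\[
\omega_i\bigl(z+(\kappa-1)\widehat z\bigr)+\sum_{j\ne i}\omega_j(\kappa z_j)-W(\kappa z_{-i})-(1-1/\kappa)\Delta_i(\kappa\widehat z).
\]
The deviation induces a feasible plan, so the expectation of this payoff is at most
\[
\Delta_i\bigl(z+(\kappa-1)\widehat z\bigr)-(1-1/\kappa)\Delta_i(\kappa\widehat z)\le\Delta_i(\kappa z)/\kappa .
\]
The inequality follows from convexity, since $z+(\kappa-1)\widehat z$ is the average of $\kappa z$ and $\kappa\widehat z$ with weights $1/\kappa$ and $1-1/\kappa$. Truthful play attains $\Delta_i(\kappa z)/\kappa\ge0$. The mechanism is therefore admissible.

\emph{Step 3: the bound is attained.} Let $\|z\|=\max\{z^1,z^2\}$, and suppose that $\|z\|\ge1$. A bidder's experiment is chosen before her news is drawn, so (b) implies $E\omega_i(z)\le0$ under every plan. Replacing her by a simulation shows that $\Delta_i(z)=0$. In particular, $U_i(z)=0$ when $\|z\|=1$.

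By \eqref{eq:subgrad}, $U_i$ is Lipschitz and $t\mapsto U_i(tz)$ has derivative $-S_i(tz)/t$ almost everywhere. Hence $U_i(z)=\int_1^{1/\|z\|}S_i(tz)\,dt/t$. By (a),
\[
E\,U_i=\int_1^\infty\frac1t\int_{\|z\|\le1/t}S_i(tz)f(z)\,dz\,dt
=ES_i\int_1^\infty t^{-d-1}dt=\frac{ES_i}d .
\]
Both inequalities in \eqref{eq:vbound} are thus equalities for this mechanism.
\end{proof}

The last proof uses two classical facts. First, a sum of independent variables with log-concave densities has a log-concave density, and hence a nondecreasing hazard rate. Second, the conditional law of each of two such variables, given their sum, is stochastically nondecreasing in the sum \citep{Ef65}.

\begin{proof}[Proof of Theorem~\ref{thm:dutch}]
\emph{Step 1: an upper bound.} Write $\rho=rC/p$, so that $w=s+\xi^+-\rho$. For $u\in(0,1)$, let $s(w,u)$ be the conditional $u$-quantile of $s$ given $w$. Then $\rho(w,u)=s(w,u)+\xi^+-w$ is the conditional $u$-quantile of $\rho$. If $u$ is uniform and independent of $w$, this pair has the law of $(s,\rho)$. By Efron's theorem applied to $s$ and $-\rho$, the function $s(w,u)$ is nondecreasing in $w$ and $\rho(w,u)$ is nonincreasing in $w$.

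Fix an admissible mechanism, a bidder and $u$, and index types by $w$. Let $q(w)$ be the probability of being tested, and let $A(w)\le p\,q(w)$ be the probability of passing and winning. If type $w'>w$ imitates $w$, her payoff exceeds that of $w$ by at least
\[
\bigl(s(w',u)-s(w,u)\bigr)A(w)+\bigl(\rho(w,u)-\rho(w',u)\bigr)p\,q(w)\ge(w'-w)A(w).
\]
Thus $U_i$ is nonnegative and nondecreasing along the path, with derivative at least $A$ almost everywhere. Integrating, and then averaging over $u$, gives $E\,U_i\ge E[A\,(1-H)/h]$.

A bidder who fails or is untested has value at most $v_0$. The surplus that type $w$ generates is therefore at most $(s+\xi^+-v_0)A-\rho\,p\,q\le(w-v_0)A$. Draw every bidder's test outcome in advance. The seller's payoff is at most
\begin{equation}\label{eq:dbound}
E\sum_i(\varphi(w_i)-v_0)\mathbf 1\{i\text{ passes and wins}\}
\le E\max_i\,(\varphi(w_i)-v_0)_+\mathbf 1\{i\text{ would pass}\}.
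\end{equation}

\emph{Step 2: attainment.} If $w_0=\infty$, the bound is zero and keeping the object is optimal. Otherwise $w_0\ge v_0$, because $\varphi(w)\le w$. Under the stated plan, a bidder who reports an index $w>w_0$ is tested with probability $Q(w)=(1-p(1-H(w)))^{n-1}$, which is positive and nondecreasing. If she wins, charge her
\begin{equation}\label{eq:bid}
\beta(w)=w-\frac1{Q(w)}\int_{w_0}^wQ(z)\,dz\ \ge\ w_0 .
\end{equation}
Claiming a pass after a failure cannot help, since the price is at least $v_0$. Never claiming a pass gives a payoff of at most zero. A bidder with index $w$ who reports $\widehat w>w_0$, and then her true outcome, receives
\[
p\,Q(\widehat w)\bigl(w-\beta(\widehat w)\bigr)
=p\Bigl[Q(\widehat w)(w-\widehat w)+\int_{w_0}^{\widehat w}Q\Bigr]
\le p\int_{w_0}^{\max\{w,w_0\}}Q .
\]
Truthful play attains the right side, so the mechanism is admissible.

In this mechanism $A=p\,q$, only bidders who pass can win, and $U_i$ is the integral of $A$. The seller's payoff thus equals the left side of \eqref{eq:dbound}. Since $\varphi$ is increasing, the plan makes \eqref{eq:dbound} an equality.
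\end{proof}

\end{document}
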